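\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\p}{\mathrm{p}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\e}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\bb}{\mathfrak{b}}
\newcommand{\BB}{\mathfrak{B}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\I}{\mathrm{I}}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{How good is model selection for the $\ell_p$-loss?\\ Optimal oracle inequalities for PCO estimation}
\author{Claude}
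\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the sequence model $Y=\theta+\e\xi$ in dimension $N$, with a weighted $\ell_p$-loss and an arbitrary collection of coordinate models. Suppose that some estimator satisfies given risk bounds on the models when the noise is Gaussian. We show that these bounds, multiplied by a factor $\Gamma$, form a penalty for which Penalized Comparison to Overfitting satisfies an oracle inequality under any independent sub-Gaussian noise. We determine the order of the best factor. For equal weights it is constant when $p\le2$, and it is the iterated logarithm $\log^*N$ when $p>2$. Weights with ratio $\Omega$ add the term $\log^{p/(p+2)}\min(N,\Omega)$. For $p>2$ we also give an explicit penalty which improves the oracle inequality of Lacour, Massart and Rivoirard and removes the logarithmic loss from their rates on Besov bodies.
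\end{abstract}

%%%%%%%%%%%%%%%%%%
\section{Introduction}

A model selection procedure starts from a family of estimators, each suited to one model, and uses the data to choose among them. Its quality is usually expressed by an oracle inequality, which bounds its risk by the minimum over the models of an approximation error plus a penalty. The penalty is the price paid for not knowing the right model. An oracle inequality does not tell us whether another method could pay less.

For the quadratic loss, Birg\'e and Massart \cite{BM01,BM07} built penalties from the dimensions of the models and from summable weights, and proved their optimality for the main classical collections. Constrained families of supports are studied in \cite{AG12}, and unequal variances in \cite{CR13}. Still for the quadratic loss, Prasadan and Neykov \cite{PN24} describe minimax rates on star-shaped sets through local entropy. For $\ell_p$- and $\mathbb L_p$-losses, optimality results mostly concern particular classes. Abramovich, Benjamini, Donoho and Johnstone \cite{ABDJ06} use a penalized $\ell_p$-criterion, $p\le 2$, on sparsity classes. On Besov classes, wavelet thresholding is minimax up to logarithms \cite{DJKP95}, and the logarithmic loss in the dense zone can be avoided by rules based on pairwise comparisons \cite{Jud97,Lep15}.

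The closest work to ours is that of Lacour, Massart and Rivoirard \cite{LMR25}. They study the Penalized Comparison to Overfitting (PCO) method of \cite{LMR17} for weighted $\ell_p$-losses and general collections of coordinate models. When $p>2$, their oracle inequality for large collections contains a factor $(\log N)^{p/2-1}$, where $N$ is the number of observations. As a result, their bound misses the minimax rate on part of the Besov scale.

We ask here how PCO, with its best penalty, compares with all other estimators, on an arbitrary collection and on all the models of that collection at once. We answer this question up to constants depending only on $p$.

\subsection{The PCO procedure and attainable risk bounds}

Let $\Lambda$ be a set with $N$ elements. We observe
\begin{equation}\label{model}
Y_\la=\theta_\la+\e\xi_\la,\qquad \la\in\Lambda,
\end{equation}
where $\e>0$ is known and the $\xi_\la$ are independent, with
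\begin{equation}\label{subg}
\P(|\xi_\la|\ge t)\le 2e^{-t^2/2},\qquad t\ge0.
\end{equation}
We say that the noise is \emph{Gaussian} when the $\xi_\la$ are standard normal. Given $1\le p<\infty$ and positive weights $w_\la$, we set
\[
\|z\|_p^p=\sum_{\la\in\Lambda}w_\la|z_\la|^p,\qquad \Omega=\frac{\max_\la w_\la}{\min_\la w_\la}.
\]
For $m\subset\Lambda$, write $z_m=(z_\la\1_{\la\in m})_{\la\in\Lambda}$, and let $S_m$ be the space of vectors supported in $m$. The loss of the estimator $Y_m$ is $\|Y_m-\theta\|_p^p=B_p(m)+V_p(m)$, where
\[
B_p(m)=\|\theta_{\Lambda\setminus m}\|_p^p,\qquad V_p(m)=\e^p\|\xi_m\|_p^p .
\]
Given a nonempty collection $\M$ of subsets of $\Lambda$ and a deterministic function $\pen$ on $\M$, the PCO estimator is
\begin{equation}\label{pco}
\tilde\theta=Y_{\hat m},\qquad \hat m\in\argmin_{m\in\M}\big\{-\|Y_m\|_p^p+\pen(m)\big\}.
\end{equation}
Adding a constant to the penalty does not change it.

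We call a function $\rho:\M\to[0,\infty)$ \emph{attainable} if there is an estimator $\hat\theta$, of any form, such that under Gaussian noise
\begin{equation}\label{att}
\sup_{\theta\in S_m}\E\|\hat\theta-\theta\|_p^p\le\rho(m)\qquad\text{for all }m\in\M .
\end{equation}
This is weaker than an oracle inequality. Indeed, if the risk of some estimator is at most $\min_m\{AB_p(m)+\rho(m)\}$, with $A$ as large as we like, then $\rho$ is attainable.

\subsection{Contributions}

Let $\log^*x$ be the least integer $i\ge0$ such that the $i$-th iterate of the exponential, started at $1$, is at least $x$. Define
\begin{equation}\label{Gamma}
\Gamma_p(N,\Omega)=\log^{\frac p{p+2}}\big(e\min(N,\Omega)\big)+\1_{p>2}\,\log^*N .
\end{equation}
Our main result, Theorem~\ref{th:main}, states that for every collection and every attainable $\rho$, PCO with a penalty proportional to $\Gamma_p(N,\Omega)\rho$ satisfies
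\[
\E\|\tilde\theta-\theta\|_p^p\le\min_{m\in\M}\big\{(1+\alpha)B_p(m)+C_{p,\alpha}\,\Gamma_p(N,\Omega)\,\rho(m)\big\}
\]
for all $\theta$ and all noises satisfying \eqref{subg}. Here $\alpha>0$ is arbitrarily small. When the problem splits over slices of constant weight, as the penalties of \cite{LMR25} do, $\Omega$ can be replaced by $1$. In that setting PCO matches every estimator up to a constant if $p\le2$, and up to a factor of order $\log^*N$ if $p>2$. Theorem~\ref{th:sharp} shows that \eqref{Gamma} is the best possible order for all $p$, $N$ and $\Omega$. In particular, no choice of penalty removes the iterated logarithm.

These results are complemented by an explicit penalty for $p\ge2$ (Theorem~\ref{th:explicit}). Up to constants, its oracle inequality improves both the penalty and the remainder of \cite[Theorem 2.7]{LMR25}. With this penalty, PCO is rate-minimax in all the zones of \cite[Theorem 3.2]{LMR25}, including the one where a logarithm was lost (Theorem~\ref{th:besov}). Adaptation without loss in that zone was already known for other methods \cite{Jud97}; here it is obtained from the single minimization \eqref{pco}.

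The main tool is Theorem~\ref{th:sel}, which bounds the noise collected by a random model by a Bayes risk on that model. Its proof compares a planted signal with a sample from the posterior. This idea comes from the proof of the spread lemma by Mossel, Niles-Weed, Sun and Zadik \cite{MNSZ22}. In a related direction, Zadik \cite{Zad26} compares suprema of Gaussian processes with quadratic Bayes risks integrated over the noise level, and Park and Pham \cite{PP24} describe suprema of positive selector processes by covers. We need a comparison at a fixed noise level, for a loss which is not proportional to the Kullback--Leibler divergence. This mismatch is the source of the factor \eqref{Gamma}.

\subsection{Plan of the paper and notation}

Section~\ref{sec:oracle} contains the oracle inequalities, Section~\ref{sec:minimax} their minimax consequences and their sharpness, and Section~\ref{sec:proofs} the proofs.

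We write $|A|$ for the cardinality of $A$ and $[n]=\{1,\dots,n\}$. The letter $G$ stands for a standard Gaussian vector in $\R^\Lambda$. The Kullback--Leibler divergence and the mutual information are denoted by $\KL$ and $\I$. Unless we say otherwise, constants $C$ and those implied by $\lesssim$ depend only on $p$. We have not tried to optimize them.

%%%%%%%%%%%%%%%%%%
\section{Oracle approach and selection inequalities}\label{sec:oracle}

\subsection{A general oracle inequality and its converse}

A function $\phi:\M\to[0,\infty)$ is an \emph{envelope} (of the noise) if
\[
\E\max_{m\in\M}\{V_p(m)-\phi(m)\}\le0 .
\]
This is an $\ell_p$ version of the risk hulls of Cavalier and Golubev \cite{CG06}. Up to constants, envelopes are exactly the bounds that PCO can achieve.

\begin{theorem}\label{th:env}
Let $p\ge1$.
\begin{enumerate}
\item[(i)] For each $\alpha\in(0,1]$ there is $\kappa_0=\kappa_0(p,\alpha)$ such that, if $\pen/\kappa_0$ is an envelope, then for all $\theta\in\R^\Lambda$
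\begin{equation}\label{oracle}
\E\|\tilde\theta-\theta\|_p^p\le\min_{m\in\M}\big\{(1+\alpha)B_p(m)+3\,\pen(m)\big\}.
\end{equation}
\item[(ii)] Let $\tilde\theta$ be a PCO estimator built from any collection $\M'$ and any penalty. If $\sup_{\theta\in S_m}\E\|\tilde\theta-\theta\|_p^p\le\rho(m)$ for all $m\in\M$, then $(2^p+2)\rho$ is an envelope on $\M$.
\end{enumerate}
\end{theorem}

Part (i) follows the approach of \cite[Theorem 2.1]{LMR25}, with a constant in front of the bias that is now arbitrarily close to one. In view of (ii), our question amounts to comparing envelopes with attainable functions.

\subsection{A selection inequality}

For a random vector $\vartheta$ with finitely many values, define the Bayes risk
\[
\bb(\vartheta)=\inf_T\E\|T(\vartheta+G)-\vartheta\|_p^p,
\]
where $G$ is independent of $\vartheta$ and $T$ ranges over measurable maps. For a random subset $M$ of $\Lambda$, let $\BB(M)$ be the supremum of $\bb(\vartheta)$ over all such $\vartheta$ that can be coupled with $M$ so that $\vartheta\in S_M$ almost surely. This quantity is finite and depends only on the law of $M$. It is monotone: $M'\subset M$ implies $\BB(M')\le\BB(M)$.

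\begin{theorem}\label{th:sel}
Let $p\ge1$ and let $M$ be a random subset of $\Lambda$, which may depend on $\xi$ in any way. Then
\[
\E\|\xi_M\|_p^p\lesssim\Gamma_p(N,\Omega)\,\BB(M).
\]
\end{theorem}

Thus a random model can collect a large amount of noise only if it supports a signal that is hard to estimate.

\subsection{Optimal oracle inequalities}

As in \cite{LMR25}, we call \emph{slices} the parts of a partition $\Lambda=\bigcup_j\Lambda_j$ such that $w_\la=\omega_j$ on $\Lambda_j$. We write $m_j=m\cap\Lambda_j$ and $\M_j=\{m_j:m\in\M\}$. We say that $(\M,\rho)$ \emph{splits} if $\M$ contains every union $\bigcup_jm_j$ with $m_j\in\M_j$, and if $\rho$ has the form $\rho(m)=\sum_j\rho_j(m_j)$.

\begin{theorem}\label{th:main}
Let $p\ge1$, let $\M$ be any collection and let $\rho$ be attainable. Set $\Gamma=\Gamma_p(N,1)$ if $(\M,\rho)$ splits, and $\Gamma=\Gamma_p(N,\Omega)$ otherwise. Then $C\Gamma\rho$ is an envelope for every noise satisfying \eqref{subg}, where $C$ depends only on $p$.

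Consequently, for each $\alpha\in(0,1]$ there is $\kappa=\kappa(p,\alpha)$ such that PCO with $\pen=\kappa\Gamma\rho$ satisfies, for all such noises and all $\theta\in\R^\Lambda$,
\[
\E\|\tilde\theta-\theta\|_p^p\le\min_{m\in\M}\big\{(1+\alpha)B_p(m)+3\kappa\Gamma\rho(m)\big\}.
\]
\end{theorem}

Penalties are more often built from numbers $x_{m_j}\ge1$ for which $\sum_{m_j}e^{-x_{m_j}}$ is small. We now give a penalty of this kind for $p\ge2$. Choose integers $N_j\ge|\Lambda_j|$, put $\p_j(\emptyset)=0$, and for $m_j\ne\emptyset$ put
\begin{equation}\label{pj}
\p_j(m_j)=|m_j|+x_{m_j}\Big[\min\Big\{x_{m_j},\,\log\Big(e+\frac{N_j}{x_{m_j}}\Big)\Big\}\Big]^{\frac p2-1}.
\end{equation}

\begin{theorem}\label{th:explicit}
Let $p\ge2$, $q\ge1$ and $\alpha\in(0,1]$. There is $\kappa=\kappa(p,q,\alpha)$ such that, for any collection $\M$, any penalty with $\pen(m)\ge\kappa\e^p\sum_j\omega_j\p_j(m_j)$ and any $\theta$,
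\[
\E\|\tilde\theta-\theta\|_p^p\le\min_{m\in\M}\big\{(1+\alpha)B_p(m)+3\,\pen(m)\big\}
+3\kappa\e^p\sum_j\omega_j\Big(N_j^{-q}+\sum_{m_j\in\M_j\setminus\{\emptyset\}}e^{-x_{m_j}}\Big).
\]
\end{theorem}

In \cite[Theorem 2.7]{LMR25}, the role of $\p_j(m_j)$ is played by a quantity of order
\[
\min\big\{|m_j|+x_{m_j}^{p/2},\ (\log N)^{\frac p2-1}(|m_j|+x_{m_j})\big\}.
\]
With $N_j=N$, the order of \eqref{pj} is never larger. The dimension carries no logarithm, and the logarithm multiplying $x_{m_j}$ is bounded when $x_{m_j}$ is comparable to $N_j$. The remainder no longer contains the factor $(\log N)^{p/2-1}$ or a term in $\|\theta\|_p^p$. Remark~\ref{rem:opt} shows that \eqref{pj} is optimal among bounds that use only $|m_j|$, $x_{m_j}$ and $N_j$.

%%%%%%%%%%%%%%%%%%
\section{Minimax approach}\label{sec:minimax}

\subsection{Case of an arbitrary collection}

In this subsection the noise is Gaussian. Fix a function $\rho:\M\to(0,\infty)$, which describes how we would like the risk to vary from one model to another. Let $a(\rho)$ be the infimum of the numbers $a$ such that $a\rho$ is attainable. Let $t(\rho)$ be the unique solution $t$ of
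\[
\E\max_{m\in\M}\{V_p(m)-t\rho(m)\}=0 .
\]
This equation involves only the noise. Theorem~\ref{th:env}(i) gives $a(\rho)\lesssim t(\rho)$, and Theorem~\ref{th:main} gives $t(\rho)\lesssim\Gamma a(\rho)$. Taking also $\rho\equiv1$, we obtain the following statement.

\begin{corollary}\label{cor}
With $\Gamma$ as in Theorem~\ref{th:main}, we have $t(\rho)/\Gamma\lesssim a(\rho)\lesssim t(\rho)$. In particular, for $\Theta=\bigcup_{m\in\M}S_m$,
\[
\frac{\e^p}{\Gamma_p(N,\Omega)}\,\E\max_{m\in\M}\|G_m\|_p^p
\ \lesssim\ \inf_{\hat\theta}\sup_{\theta\in\Theta}\E\|\hat\theta-\theta\|_p^p
\ \lesssim\ \e^p\,\E\max_{m\in\M}\|G_m\|_p^p,
\]
and PCO achieves the upper bound.
\end{corollary}

For equal weights and $p\le2$, this gives the minimax rate on every union of coordinate subspaces. In general the factor $\Gamma_p(N,\Omega)$ is needed, even for constant $\rho$.

\begin{theorem}\label{th:sharp}
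Let $p\ge1$, $N\ge1$ and $\Omega\ge1$. There are weights on $[N]$ with ratio at most $\Omega$, and a collection $\M$, with the following property. For $\Theta=\bigcup_{m\in\M}S_m$, every PCO estimator $\tilde\theta$, built from any collection and any penalty, satisfies
\[
\sup_{\theta\in\Theta}\E\|\tilde\theta-\theta\|_p^p\ \gtrsim\ \Gamma_p(N,\Omega)\,\inf_{\hat\theta}\sup_{\theta\in\Theta}\E\|\hat\theta-\theta\|_p^p\ >\ 0 .
\]
\end{theorem}

The models of this collection have several layers, and the position of a model in one layer encodes its position in all earlier layers. A suitable estimator reads the code in the last layer that carries enough signal, and so pays for locating the support in only one layer. PCO pays for it in every layer.

\subsection{Minimax rates on Besov bodies}

We take the setting of \cite[Section 3.2]{LMR25}. The sequence $\theta$ is indexed by levels $\Lambda_j$, $j\ge-1$, with $|\Lambda_{-1}|=1$ and $|\Lambda_j|=2^j$ for $j\ge0$. The weights are $\omega_j=2^{j(p/2-1)}$. We observe \eqref{model} on the levels $j\le J$, so that $N=2^{J+1}$. The estimator is zero on the other levels, and the loss is summed over all levels. For $1\le r\le\infty$, the Besov body $\mathcal B^s_{r,\infty}(R)$ consists of the sequences whose unweighted $\ell_r$-norm on $\Lambda_j$ is at most $R2^{-j(s+1/2-1/r)}$ for all $j$.

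Let $\M$ contain all sets of observed indices, and let
\begin{equation}\label{penB}
\pen(m)=\kappa\e^p\sum_{j=-1}^J\omega_j|m_j|\log^{p/2}\Big(\frac{e|\Lambda_j|}{|m_j|}\Big),
\end{equation}
where empty sets contribute zero and $\kappa$ is a large enough constant depending only on $p$. The estimator is computed by sorting the $|Y_\la|$ within each level.

\begin{theorem}\label{th:besov}
Let $p\ge2$, $s>1/r$, $R\ge\e$ and $N\ge(R/\e)^2$. Put $L=\log(eR/\e)$. Under \eqref{subg}, PCO with the penalty \eqref{penB} satisfies
\[
\sup_{\theta\in\mathcal B^s_{r,\infty}(R)}\E\|\tilde\theta-\theta\|_p^p\le C
\begin{cases}
R^{\frac p{2s+1}}\e^{\frac{2ps}{2s+1}}&\text{if }r>\frac p{2s+1},\\[3pt]
R^{\frac p{2s+1}}\e^{\frac{2ps}{2s+1}}L^{\frac{ps}{2s+1}+1}&\text{if }r=\frac p{2s+1},\\[3pt]
R^{\frac{p-2}{2s+1-2/r}}(\e^2L)^{\frac{p(s-1/r+1/p)}{2s+1-2/r}}&\text{if }r<\frac p{2s+1},
\end{cases}
\]
where $C$ depends only on $p$, $r$ and $s$.
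\end{theorem}

For fixed $R$, these rates match the Gaussian lower bounds recalled in \cite[Theorem 3.1]{LMR25}. When $p>2$ and $p/(2s+1)<r<p$, the upper bound of \cite[Theorem 3.2]{LMR25} is larger by the factor $|\log\e|^{s(p-2)/(2s+1)}$. We also need no upper bound on $N$ or $R$, and one penalty replaces their three strategies. For $p\le2$ their rates are already optimal.

%%%%%%%%%%%%%%%%%%
\section{Proofs}\label{sec:proofs}

By homogeneity we take $\e=1$, except in Section~\ref{sec:pbesov}.

\subsection{Proofs of the oracle results of Section~\ref{sec:oracle}}

\subsubsection{Technical lemmas}

Integrating \eqref{subg} gives, for $a\ge0$,
\begin{equation}\label{tails}
\E e^{\xi_\la^2/4}\le3,\qquad
\E\big[e^{\xi_\la^2/4}\1_{|\xi_\la|\ge a}\big]\le4e^{-a^2/4},\qquad
\E\big[(1+|\xi_\la|^{2p})e^{\xi_\la^2/4}\big]\lesssim1 .
\end{equation}
Set $\psi(u)=u\log^{p/2}(e/u)$ on $(0,1]$ and $\psi(0)=0$. For any event $F$ and any $u,v\in[0,1]$,
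\begin{equation}\label{psi}
\E\big[|\xi_\la|^p\1_F\big]\lesssim\psi(\P(F)),\qquad \psi(uv)\le\psi(u)\psi(v)\lesssim\sqrt u\,\psi(v).
\end{equation}
For the first bound, use $\E[|\xi_\la|^p\1_F]\le a^p\P(F)+Ce^{-a^2/4}$ with $a^2=4\log(e/\P(F))$. The second follows from $1+x+y\le(1+x)(1+y)$ for $x,y\ge0$.

\begin{lemma}\label{lem:B}
Let $M$ be a random subset of $\Lambda$ and $\pi_\la=\P(\la\in M)$. Then
\begin{enumerate}
\item[(a)] $\sum_\la w_\la\pi_\la\le7\,\BB(M)$;
\item[(b)] $w_\la\psi(\pi_\la)\lesssim\BB(M)$ for each $\la$.
\end{enumerate}
Let $M_i\subset I_i$ be random sets, where the $I_i$ are deterministic and disjoint.
\begin{enumerate}
\item[(c)] If the $M_i$ are independent, then $\sum_i\BB(M_i)\le\BB(\bigcup_iM_i)$.
\item[(d)] If almost surely at most one $M_i$ is nonempty, then $\sum_i\BB(M_i)\le2\,\BB(\bigcup_iM_i)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put independent uniform signs on $M$. Even when $M$ and the other signs are known, a given sign is guessed wrongly with probability at least $\P(G_\la>1)>1/7$. An estimate with the wrong sign costs at least $w_\la$.

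(b) This is a two-point argument with unequal masses, in the spirit of \cite{BL96}. Assume $\pi_\la>0$. Let $\beta$ be an independent Bernoulli variable with parameter $1/2$, and let $\tau^2=2\log(e/\pi_\la)$. Take $\vartheta_\la=\tau\beta\1_{\la\in M}$, with all other coordinates zero. If $\varphi$ is the standard normal density, then $\pi_\la\varphi(y-\tau)\le e\varphi(y)$ for $y\le\tau$. Hence
\[
\bb(\vartheta)\ge w_\la\Big(\frac\tau2\Big)^p\,\frac12\int\min\{\pi_\la\varphi(y-\tau),\varphi(y)\}\,dy\ge w_\la\Big(\frac\tau2\Big)^p\frac{\pi_\la}{4e}.
\]

For (c) and (d), take any finitely valued $\vartheta_i\in S_{M_i}$. Given all the sets, draw the $\vartheta_i$ independently, each from its conditional law given $M_i$.

(c) The $\vartheta_i$ are then independent. For the signal $\sum_i\vartheta_i$, the observations outside $I_i$ are independent of $(\vartheta_i,G_{I_i})$. So the risk on $I_i$ is at least $\bb(\vartheta_i)$.

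(d) Take $\vartheta=\beta\sum_i\vartheta_i$, with $\beta$ as in (b). For an estimator $T$, let $R_i(z)=\E\|(T(z+G)-z)_{I_i}\|_p^p$. If $M_i\neq\emptyset$ then $\vartheta=\beta\vartheta_i$, and otherwise $\vartheta_i=0$. Therefore
\[
\E R_i(\vartheta)\ge\tfrac12\E\big[R_i(\vartheta_i)\1_{M_i\ne\emptyset}\big]+\tfrac12R_i(0)\ge\tfrac12\E R_i(\vartheta_i)\ge\tfrac12\bb(\vartheta_i).
\]
In both cases we conclude by summing over $i$.
\end{proof}

The first part of the next lemma is the usual information bound on selection bias; see \cite{RZ16}.

\begin{lemma}\label{lem:info}
\begin{enumerate}
\item[(a)] Let $W=(W_\la)$ have independent, finitely valued coordinates with $\E e^{W_\la^2/4}\le1+\eta$. For any random set $A$,
\[
\E\sum_{\la\in A}W_\la^2\le4\,\I(W;A)+4\eta\,\E|A|.
\]
\item[(b)] Let $\vartheta$ be finitely valued and independent of $G$, and let $Z=\vartheta+G$. Let $\vartheta'$ be a conditionally independent copy of $\vartheta$ given $Z$. With $\gamma$ the law of $G$ and $\langle\cdot,\cdot\rangle$ the unweighted scalar product,
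\[
\I(\vartheta;\vartheta')+\KL(P_Z\,\|\,\gamma)\le\E\langle\vartheta,\vartheta'\rangle .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $f=\sum_{\la\in A}(W_\la^2/4-\eta)$. Under the product of the laws of $W$ and $A$, the mean of $e^f$ is at most one. The variational formula for $\KL$ gives $\E f\le\I(W;A)$.

(b) Let $\mu$ be the law of $\vartheta$. Put $f_u(z)=\exp(\langle u,z\rangle-\langle u,u\rangle/2)$ and $f=\sum_u\mu(u)f_u$. With respect to $\mu\otimes\mu\otimes\gamma$, the law $P$ of $(\vartheta,\vartheta',Z)$ has density $f_uf_{u'}/f$. Let $Q$ be the probability measure with density $f_{u+u'}=f_uf_{u'}e^{-\langle u,u'\rangle}$. Its marginal in $(u,u')$ is $\mu\otimes\mu$. By data processing,
\[
\I(\vartheta;\vartheta')\le\KL(P\,\|\,Q)=\E\langle\vartheta,\vartheta'\rangle-\E\log f(Z).
\]
The last expectation is $\KL(P_Z\,\|\,\gamma)$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{th:env}}

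(i) Put $h=\sqrt{1+\alpha}$. By convexity there is $c=c(p,\alpha)$ such that $|x+y|^p\le h|x|^p+c|y|^p$ for all real $x,y$. Take $\kappa_0=1+c$ and fix $m\in\M$. By \eqref{pco},
\[
\|Y_{m\setminus\hat m}\|_p^p\le\|Y_{\hat m\setminus m}\|_p^p+\pen(m)-\pen(\hat m).
\]
We also have $\|\theta_{m\setminus\hat m}\|_p^p\le h\|Y_{m\setminus\hat m}\|_p^p+cV_p(m)$ and $\|Y_{\hat m\setminus m}\|_p^p\le h\|\theta_{\hat m\setminus m}\|_p^p+cV_p(\hat m)$. Combining the three inequalities, and adding $V_p(\hat m)+B_p(m\cup\hat m)$ to both sides, we get
\[
\|\tilde\theta-\theta\|_p^p\le(1+\alpha)B_p(m)+cV_p(m)+h\,\pen(m)+\big[(1+hc)V_p(\hat m)-h\,\pen(\hat m)\big].
\]
The bracket is at most $h\{\kappa_0V_p(\hat m)-\pen(\hat m)\}$, whose mean is nonpositive. The envelope property also gives $c\,\E V_p(m)\le\pen(m)$. Since $1+h\le3$, this proves \eqref{oracle}.

(ii) We may assume that $\min_{\M'}\pen=0$, so that $\pen(\hat m)\le\|Y_{\hat m}\|_p^p$. Define
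\[
F(z)=\max_{m'\in\M'}\big\{\|z_{m'}\|_p^p-\pen(m')\big\}.
\]
Fix $z\in\R^\Lambda$ and $m\in\M$, and run PCO with the parameter $\theta=z_m/2$. Then
\[
F(z)\ge2^p\|\theta_{\hat m}\|_p^p-\|Y_{\hat m}\|_p^p
\ge2^{p-1}\big(\|\theta_{\hat m}\|_p^p-V_p(\hat m)\big)
=2^{p-1}\big(\|\theta\|_p^p-\|\tilde\theta-\theta\|_p^p\big).
\]
Taking expectations gives the deterministic inequality $\|z_m\|_p^p-2^p\rho(m)\le2F(z)$, valid for all $z$ and $m$. Next, when $\theta=0$ we have $F(\xi)\le\|\xi_{\hat m}\|_p^p=\|\tilde\theta\|_p^p$. Since $0$ belongs to every $S_m$, this gives $\E F(\xi)\le\min_\M\rho$. Therefore $\E\max_m\{V_p(m)-2^p\rho(m)\}\le2\min_\M\rho$, which implies the claim. \qed

\subsubsection{Proof of Theorem~\ref{th:sel}}

We use a fraction of the selected noise as a signal, and show that a posterior sample misses half of it. We first do this on a restricted range of amplitudes and weights.

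\begin{lemma}\label{lem:key}
Let $X_\la$, $\la\in\Lambda$, be independent, nonnegative and finitely valued, with
\[
\E\big[e^{X_\la^2/4}\1_{X_\la>0}\big]\le\eta\le\tfrac12 .
\]
Assume that, for some $\bar u>0$, every positive value $x$ of every $X_\la$ satisfies
\begin{equation}\label{range}
w_\la x^{p-2}\le\bar u\qquad\text{and}\qquad w_\la x^p\ge16\eta\bar u .
\end{equation}
Then $\E\|X_M\|_p^p\le2\cdot16^p\,\BB(M)$ for every random set $M$.
\end{lemma}

\begin{proof}
Let $\zeta=X_M$ and $Z=\zeta/8+G$, with $G$ independent of $(X,M)$. Using independent randomness, draw $\zeta'$ from the conditional law of $\zeta$ given $Z$. Let $A$ and $A'$ be the supports of $\zeta$ and $\zeta'$. We claim that, for any deterministic sets $E_\la\subset(0,\infty)$,
\begin{equation}\label{claim}
\E\sum_{\la\in A'}\zeta_\la^2\1_{\zeta_\la\in E_\la}\le\frac Q8+5\eta\,\E|A|,
\qquad\text{where}\quad Q=\E\sum_{\la}\zeta_\la^2\1_{\zeta_\la\in E_\la}.
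\end{equation}

Put $U_\la=X_\la\1_{X_\la\in E_\la}$ and $W=X-U$. Given $U$, the $W_\la$ are independent. If $U_\la>0$ then $W_\la=0$. Moreover $\P(U_\la=0)\ge1-\eta\ge1/2$. It follows that
\begin{equation}\label{condW}
\E\big[e^{W_\la^2/4}\mid U\big]\le1+2\eta .
\end{equation}
Using independent randomness again, draw $\zeta''$ from the conditional law of $\zeta$ given $(Z,U)$. Let $A''$ be its support, and put $\Sigma=\E\langle\zeta,\zeta''\rangle$. Lemma~\ref{lem:info}(b), applied conditionally on $U$, gives
\[
\I(\zeta;\zeta''\mid U)+\E\,\KL(P_{Z\mid U}\,\|\,\gamma)\le\Sigma/64 .
\]
The second term is at least $\I(U;Z)$. Given $U$, the variables $W,\zeta,Z,\zeta''$ form a Markov chain. The variables $U,Z,\zeta'$ also form a Markov chain. Hence
\begin{equation}\label{infos}
\I(W;A''\mid U)\le\Sigma/64,\qquad \I(U;A')\le\Sigma/64 .
\end{equation}

The pair $(\zeta,\zeta'')$ is exchangeable, and $2xy\le x^2\1_{y>0}+y^2\1_{x>0}$ for $x,y\ge0$. Together with $\zeta_\la^2\le\zeta_\la^2\1_{\zeta_\la\in E_\la}+W_\la^2$, this gives
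\[
\Sigma\le\E\sum_{\la\in A''}\zeta_\la^2\le Q+\E\sum_{\la\in A''}W_\la^2\le Q+\frac\Sigma{16}+8\eta\,\E|A| .
\]
The last step uses Lemma~\ref{lem:info}(a) conditionally on $U$, with \eqref{condW}, \eqref{infos} and $\E|A''|=\E|A|$. Thus $\Sigma\le2Q+16\eta\,\E|A|$. Applying Lemma~\ref{lem:info}(a) to $U$ and $A'$, we obtain
\[
\E\sum_{\la\in A'}U_\la^2\le\frac\Sigma{16}+4\eta\,\E|A|\le\frac Q8+5\eta\,\E|A| .
\]
Since $\zeta_\la\1_{\zeta_\la\in E_\la}\le U_\la$, this proves \eqref{claim}.

Now take $E_\la=\{x>0:w_\la x^{p-2}>u\}$ in \eqref{claim} and integrate over $u\in(0,\bar u)$. By \eqref{range},
\[
\E\|\zeta_{A'}\|_p^p\le\tfrac18\E\|\zeta\|_p^p+5\eta\bar u\,\E|A|\le\tfrac12\E\|\zeta\|_p^p .
\]
Since $\zeta'$ vanishes outside $A'$, we get $\E\|\zeta-\zeta'\|_p^p\ge\frac12\E\|\zeta\|_p^p$. Finally, $(\zeta,Z)$ and $(\zeta',Z)$ have the same law. So every estimator $T$ satisfies $\E\|\zeta-\zeta'\|_p^p\le16^p\,\E\|T(Z)-\zeta/8\|_p^p$. As $\zeta/8\in S_M$, the lemma follows.
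\end{proof}

\begin{lemma}\label{lem:window}
Let $H\ge1$, $D>1$ and $b>0$. Let $I\subset\Lambda$ be a set on which the weights have ratio at most $e^H$. For every random set $M\subset I$,
\[
\E\sum_{\la\in M}w_\la|\xi_\la|^p\1_{b/D\le|\xi_\la|<b}\lesssim\Big(H^{\frac p{p+2}}+\1_{p>2}\log^*D\Big)\BB(M).
\]
\end{lemma}

\begin{proof}
Put $a_0=\max\{16pH^{1/(p+2)},b/D\}$. A term with $b/D\le|\xi_\la|<a_0$ has $|\xi_\la|^p\lesssim H^{p/(p+2)}$. By Lemma~\ref{lem:B}(a), these terms contribute at most $CH^{p/(p+2)}\BB(M)$. It remains to cover $[a_0,b)$, if it is nonempty, by intervals $[a_i,a_{i+1})$.

If $p\le2$, we use one interval, with $a_1=b$. If $p>2$, we take $a_{i+1}=e^{a_i}$. The ratios $v_i=a_i/a_0$ then satisfy $v_0=1$ and $v_{i+1}=e^{a_0v_i}/a_0\ge e^{v_i}$. Since $b\le Da_0$, at most $\log^*D$ intervals are needed. In both cases $x^{p-2}\le e^{a_i^2/16}$ for $1\le x<a_{i+1}$, because $a_i\ge16p$.

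For the $i$-th interval, divide $I$ into at most $1+16H/a_i^2$ classes such that the weights in each class lie in some interval $[w,we^{a_i^2/16}]$. On one such class put
\[
X_\la=\lfloor|\xi_\la|\rfloor\,\1_{a_i\le|\xi_\la|<a_{i+1}},
\]
and put $X_\la=0$ elsewhere. By \eqref{tails} we can take $\eta=4e^{-a_i^2/4}$ in Lemma~\ref{lem:key}. Condition \eqref{range} holds with $\bar u=we^{a_i^2/8}$, since $64e^{-a_i^2/8}\le1$. As $|\xi_\la|\le2X_\la$ on the interval, each pair formed by an interval and a class contributes at most $C\,\BB(M)$.

The left endpoints $a_i$ at least double at each step, so $\sum_i16H/a_i^2\le32H/a_0^2\le H^{p/(p+2)}$. The number of pairs is therefore at most $H^{p/(p+2)}$ plus the number of intervals.
\end{proof}

\paragraph{End of the proof of Theorem~\ref{th:sel}.}
We reduce to weights and amplitudes whose ratios are polynomial in $N$. Write $\BB=\BB(M)$ and $\pi_\la=\P(\la\in M)$. By \eqref{psi}, the coordinates with $w_\la\psi(\pi_\la)\le\BB/N$ contribute at most $C\BB$ to $\E\|\xi_M\|_p^p$. We discard them. By Lemma~\ref{lem:B}(b), the other coordinates satisfy
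\begin{equation}\label{two}
\BB/N<w_\la\psi(\pi_\la)\le C\BB .
\end{equation}
Let $D=(eN)^3$. For $i\ge0$, let $I_i$ be the set of remaining coordinates with $D^{-i-1}<\pi_\la\le D^{-i}$, and put $b_i^2=2(i+2)\log D$. By \eqref{two}, the ratio of the weights on $I_i$ is at most $CND(1+\log D)^{p/2}$. It is also at most $\Omega$. Hence it is at most $e^H$ with $H=C\log(e\min(N,\Omega))$.

Let $F_i$ be the event that $M$ meets $\bigcup_{i'\ge i+2}I_{i'}$. For $\la\in I_i$,
\[
\P\big(F_i\cup\{|\xi_\la|\ge b_i\}\big)\le(N+2)D^{-i-2}\le\pi_\la/N^2 .
\]
By \eqref{psi} and \eqref{two}, the contribution of $\la$ on this event is at most $C\BB/N$. Next, $b_i^2\le4\log D\cdot\log(e/\pi_\la)$ and $2\sqrt{\log D}/D\le1/N$. So the contribution of $\la$ on $\{|\xi_\la|<b_i/D\}$ is at most
\[
w_\la\pi_\la(b_i/D)^p\le w_\la\psi(\pi_\la)/N\le C\BB/N .
\]
Set $M_i=\emptyset$ on $F_i$ and $M_i=M\cap I_i$ otherwise. Summing the bounds above and applying Lemma~\ref{lem:window}, we obtain
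\[
\E\|\xi_M\|_p^p\le C\BB+\sum_i\E\sum_{\la\in M_i}w_\la|\xi_\la|^p\1_{b_i/D\le|\xi_\la|<b_i}
\lesssim\BB+\Gamma_p(N,\Omega)\sum_i\BB(M_i).
\]
Here we used $\log^*D\le\log^*N+C$. If $M_i\ne\emptyset$, then $M_{i'}=\emptyset$ for all $i'\ge i+2$. Lemma~\ref{lem:B}(d), applied separately to even and to odd indices, gives $\sum_i\BB(M_i)\le4\BB$. \qed

\subsubsection{Proof of Theorem~\ref{th:main}}

Let $M$ be a random element of $\M$. If $\vartheta\in S_M$, then \eqref{att}, applied conditionally on $(M,\vartheta)$, gives $\bb(\vartheta)\le\E\rho(M)$. Hence
\begin{equation}\label{Brho}
\BB(M)\le\E\rho(M).
\end{equation}
Let $C$ be the constant of Theorem~\ref{th:sel}, and let $M$ maximize $V_p(m)-C\Gamma\rho(m)$. When $\Gamma=\Gamma_p(N,\Omega)$, Theorem~\ref{th:sel} and \eqref{Brho} give $\E V_p(M)\le C\Gamma\,\E\rho(M)$. This is the envelope property.

If $(\M,\rho)$ splits, the maximization can be done slice by slice. The sets $M_j=M\cap\Lambda_j$ are then independent. The value of $\BB(M_j)$ is the same in $\R^{\Lambda_j}$ as in $\R^\Lambda$, since the extra coordinates are independent noise. We apply Theorem~\ref{th:sel} on each $\Lambda_j$, where the weights are equal, and then Lemma~\ref{lem:B}(c) and \eqref{Brho}:
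\[
\E V_p(M)\le C\,\Gamma_p(N,1)\sum_j\BB(M_j)\le C\,\Gamma_p(N,1)\,\E\rho(M).
\]
In both cases the oracle inequality follows from Theorem~\ref{th:env}(i), with $\kappa=C\kappa_0$. \qed

\subsubsection{Proof of Theorem~\ref{th:explicit}}

In this proof constants depend on $p$ and $q$. It suffices to show that, for each slice,
\begin{equation}\label{slice}
\E\max_{m\in\M_j}\Big\{\sum_{\la\in m}|\xi_\la|^p-C\p_j(m)\Big\}\le C\Big(N_j^{-q}+\sum_{m\in\M_j\setminus\{\emptyset\}}e^{-x_m}\Big).
\end{equation}
Indeed, let $\mathcal R$ be the sum over $j$ of $\omega_j$ times the parenthesis on the right, and let $\kappa=C\kappa_0$. Then $(\pen+\kappa\mathcal R)/\kappa_0$ is an envelope. Theorem~\ref{th:env}(i) applies to $\pen+\kappa\mathcal R$, which defines the same estimator as $\pen$.

Put $n=N_j$, $\nu=2q+2$ and $A=8\nu$. For a nonempty $m\in\M_j$, write $d=|m|$, $x=x_m$ and $\ell=\min\{x,\log(e+n/x)\}$. Decompose $\sum_{\la\in m}|\xi_\la|^p=T_m+U_m$, where $T_m$ collects the terms with $\xi_\la^2\le A\ell$.

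\emph{The small terms.} Put $h=4(A\ell)^{p/2-1}$ and $y_\la=h^{-1}|\xi_\la|^p\1_{\xi_\la^2\le A\ell}$. Then $y_\la\le\xi_\la^2/4$, and \eqref{tails} gives $\E e^{y_\la}\le1+\E[y_\la e^{y_\la}]\le1+C/h$. Thus $\E e^{T_m/h}\le e^{Cd/h}$. Using $z_+\le he^{z/h}$ and $\ell\le x$, we get
\begin{equation}\label{small}
\E(T_m-Cd-2hx)_+\le he^{-2x}\lesssim e^{-x}.
\end{equation}

\emph{The large terms when $\ell=x$.} By \eqref{tails}, $\E U_m\le Cd$ and $\mathrm{Var}(U_m)\lesssim de^{-Ax/4}$. Since $(z-d)_+\le z^2/(4d)$,
\begin{equation}\label{large1}
\E(U_m-\E U_m-d)_+\lesssim e^{-x}.
\end{equation}

\emph{The large terms when $\ell<x$.} Let $\Sigma=\sum_{\la\in\Lambda_j}e^{2\xi_\la^2/A}$, which does not depend on $m$. If $\xi_\la^2>A\ell$, then $|\xi_\la|^p\lesssim e^{\xi_\la^2/A}\le e^{-\ell}e^{2\xi_\la^2/A}$. Since $ne^{-\ell}\le x$ in this case,
\begin{equation}\label{large2}
U_m\lesssim e^{-\ell}\Sigma\le4x+(\Sigma-4n)_+ .
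\end{equation}
Each term of $\Sigma$ has mean and $\nu$-th moment at most $3$. The Marcinkiewicz--Zygmund inequality therefore gives $\E|\Sigma-\E\Sigma|^\nu\lesssim n^{\nu/2}$, and so
\[
\E(\Sigma-4n)_+\le n^{1-\nu}\,\E|\Sigma-\E\Sigma|^\nu\lesssim n^{-q}.
\]
Finally, $d+hx+x\lesssim\p_j(m)$. We sum \eqref{small} and \eqref{large1} over $m$, and count the common term $(\Sigma-4n)_+$ of \eqref{large2} once. This proves \eqref{slice}. \qed

\begin{remark}\label{rem:opt}
Take unit weights on $[n]$. Let $1\le x\le n$, let $\ell$ be as above, and let $d$ be an integer with $x/\ell\le d\le n$. There is a collection of at most $e^x+1$ models, each of size at most $d$, on whose union the Gaussian minimax risk is $\gtrsim d+x\ell^{p/2-1}$.

To see this, choose $\lfloor x/\ell\rfloor$ disjoint blocks of size $n'=\max(1,\lfloor e^\ell/4\rfloor)$. They fit in $[n]$ because $xe^\ell\le ex+n\le4n$. Take as models one set of size $d$ and all sets made of one point from each block. By Lemma~\ref{lem:B}(b) and (d), a uniform point of a block has $\BB\gtrsim n'\psi(1/n')\gtrsim\ell^{p/2}$. Lemma~\ref{lem:B}(c) and (a), together with \eqref{Brho}, give the claim.
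\end{remark}

\subsection{Proof of Theorem~\ref{th:sharp}}

By Theorem~\ref{th:env}(ii) with constant $\rho$, every PCO estimator has maximal risk on $\Theta$ at least $(2^p+2)^{-1}\E\max_{m\in\M}\|G_m\|_p^p$. We construct collections for which this expectation is $\gtrsim K$ while the minimax risk is $\lesssim1$. We then make $K$ as large as $N$ and $\Omega$ allow.

\subsubsection{The collection}

Consider integers $K\ge2$, $n_k\ge3$ and $s_k\ge1$, and weights $\omega_k>0$, for $k\in[K]$. Put $t_k=\sqrt{\log n_k}$ and assume that
\begin{gather}
1\le\omega_ks_kt_k^p\le2\quad(k\in[K]),\qquad \sum_{k}t_k^{-p}\le2,\qquad K^2\le n_1,\label{C1}\\
\sum_{i<k}s_i\log n_i\le s_k/n_k^3\quad(2\le k\le K).\label{C2}
\end{gather}
In particular $\sum_k\omega_ks_k\le4$. Layer $k$ is the set $\Lambda_k=\{k\}\times[s_k]\times[n_k]\times[n_k]$, with weight $\omega_k$. It has $s_k$ rows, and each row has $n_k$ groups of $n_k$ coordinates.

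A \emph{message} for layer $k$ is an element $v$ of $\prod_{i<k}[n_i]^{s_i}$. For $k=1$ there is only the empty message. By \eqref{C2}, there are at most $e^{s_k/n_k^3}$ messages. We assign to each a codeword $c_k(v)\in[n_k]^{s_k}$, in such a way that the codewords of distinct messages agree in at most $2s_k/n_k$ positions. Independent uniform codewords have this property with positive probability. Indeed, by Hoeffding's inequality a given pair fails with probability at most $e^{-2s_k/n_k^2}$, and there are fewer than $e^{2s_k/n_k^3}$ pairs.

For $u=(u_1,\dots,u_K)\in\prod_k[n_k]^{s_k}$, write $u_{<k}=(u_1,\dots,u_{k-1})$ and define
\[
m(u)=\big\{\big(k,\,i,\,c_k(u_{<k})_i,\,u_{k,i}\big):k\in[K],\ i\in[s_k]\big\}.
\]
Thus $m(u)$ has one coordinate in each row. The earlier layers determine its group, and its position in the group is free. Let $\M$ be the collection of all the $m(u)$.

Choose $u_1,u_2,\dots$ successively, taking the largest $|G_\la|$ in each prescribed group. The groups prescribed in layer $k$ are independent of the noise in that layer, and the maximum of $n$ independent variables $|G_\la|^p$ has mean $\gtrsim\log^{p/2}n$. Therefore
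\begin{equation}\label{width}
\E\max_{m\in\M}\|G_m\|_p^p\gtrsim\sum_k\omega_ks_kt_k^p\ge K .
\end{equation}

\subsubsection{An estimator with bounded risk}

Let $g=\P(|G_\la|>1)$. For $k\ge2$, we \emph{accept} a message $v$ for layer $k$ if
\[
T_k(v):=\sum_{i\in[s_k]}\sum_{l\in[n_k]}\Big(\1_{|Y_{k,i,c_k(v)_i,l}|>1}-g\Big)\ge\frac{3s_k}{n_k}.
\]
Let $\hat k$ be the last layer with an accepted message, and choose one accepted message for that layer. This message determines one coordinate in each row of each layer $k<\hat k$, by the formula defining $m(u)$. Let $\hat A$ be the set of these coordinates. If no message is accepted, put $\hat k=1$ and $\hat A=\emptyset$. For $\la\in\Lambda_k$, set $\hat\theta_\la=Y_\la$ if $\la\in\hat A$ or $|Y_\la|>3t_k$, and $\hat\theta_\la=0$ otherwise.

Fix $m=m(u)$ and $\theta\in S_m$. Call layer $k$ \emph{strong} if at least $20s_k/n_k$ of its coordinates satisfy $|\theta_\la|\ge1$. The function $x\mapsto\P(|x+G_\la|>1)-g$ vanishes at $0$, takes values in $[0,1]$, and exceeds $1/5$ for $|x|\ge1$. Hence $\E T_k(v)\le2s_k/n_k$ for $v\ne u_{<k}$, while $\E T_k(u_{<k})\ge4s_k/n_k$ if the layer is strong. By Hoeffding's inequality, a deviation of $T_k(v)$ by $s_k/n_k$ in a given direction has probability at most $e^{-2s_k/n_k^3}$.

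Let $F$ be the event that no wrong message is accepted and that the true message is accepted in every strong layer $k\ge2$. A union bound, \eqref{C2} and \eqref{C1} give
\begin{equation}\label{bad}
\P(F^c)\le\sum_{k=2}^Ke^{-s_k/n_k^3}\le\frac K{n_1}\le\frac1K .
\end{equation}
For $\la\in\Lambda_k$, the definition of $\hat\theta$ gives
\[
|\hat\theta_\la-\theta_\la|^p\lesssim
\begin{cases}
|G_\la|^p\1_{|G_\la|>3t_k}+t_k^p\1_{\la\in\hat A}&\text{if }\la\notin m,\\
|G_\la|^p+\min(|\theta_\la|,t_k)^p\1_{\la\notin\hat A}&\text{if }\la\in m.
\end{cases}
\]
By \eqref{tails}, the weighted sum of the first terms on the right has mean at most
\[
C\sum_k\omega_ks_k\big(n_k^2e^{-9t_k^2/4}+1\big)\lesssim1 .
\]
Let $\Delta_k$ be the weighted sum of the second terms over layer $k$. We always have $\Delta_k\le2\omega_ks_kt_k^p\le4$. On $F$, the set $\hat A$ coincides with $m$ on the layers $k<\hat k$, so $\Delta_k=0$ for these layers. Still on $F$, the layers $k>\hat k$ are not strong, so for them
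\[
\Delta_k\le\omega_ks_k(1+20t_k^p/n_k)\lesssim\omega_ks_k .
\]
Hence $\sum_k\Delta_k\lesssim1$ on $F$, and $\sum_k\Delta_k\le4K$ on $F^c$. With \eqref{bad}, we conclude that
\begin{equation}\label{bounded}
\sup_{\theta\in\Theta}\E\|\hat\theta-\theta\|_p^p\lesssim1 .
\end{equation}

\subsubsection{Choice of the parameters}

It suffices to treat the larger of the two terms in \eqref{Gamma}. We may assume that it exceeds a large constant depending on $p$, since otherwise $\M=\{\{1\}\}$ proves the theorem. If the construction uses fewer than $N$ coordinates, we add coordinates of weight $\omega_1$ that belong to no model.

\paragraph{The first term.} Let $P=\min(N,\Omega)$ be large. Put
\[
n=\Big\lfloor\exp\Big(\big(\tfrac15\log P\big)^{\frac2{p+2}}\Big)\Big\rfloor,\qquad t=\sqrt{\log n},\qquad K=\lfloor t^p\rfloor,
\]
and take $n_k=n$, $s_k=n^{5(k-1)}$ and $\omega_k=1/(s_kt^p)$. Condition \eqref{C1} holds for large $n$. Condition \eqref{C2} holds because $\sum_{i<k}s_i\log n\le2s_{k-1}\log n\le s_{k-1}n^2$. The number of coordinates and the ratio of the weights are both at most $n^{5K}\le e^{5t^{p+2}}\le P$. Finally, $K\gtrsim\log^{p/(p+2)}(eP)$.

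\paragraph{The second term.} Let $p>2$ and $f(n)=\lceil\exp(n^{8/(p-2)})\rceil$. Fix an integer $n_*\ge3$, depending only on $p$, such that $4\log^{p/2}n\le n$ and $f(n)\le\exp(\exp n)$ for all $n\ge n_*$. Put
\[
n_K=n_*,\qquad n_{k-1}=f(n_k),\qquad s_k=\lceil(t_1/t_k)^p\rceil,\qquad \omega_k=t_1^{-p}.
\]
The weights are equal. By downward induction, $n_k\ge n_*$ and
\[
t_{k-1}^{p-2}\ge n_k^4\ge2t_k^{p-2}.
\]
In particular $t_{k-1}^p\ge2t_k^p$. So $\sum_kt_k^{-p}\le2$ and $n_1\ge4t_1^p\ge2^{K+1}\ge K^2$, and \eqref{C1} holds. For \eqref{C2}, we have
\[
\sum_{i<k}s_it_i^2\le2t_1^p\sum_{i<k}t_i^{2-p}\le\frac{4t_1^p}{n_k^4}\le\frac{4s_kt_k^p}{n_k^4}\le\frac{s_k}{n_k^3}.
\]
The number of coordinates is $\sum_ks_kn_k^2\le4t_1^pn_1^2\le n_1^3$, and $\log^*(n_1^3)\le\log^*n_*+2K$. Take the largest $K$ with $\log^*n_*+2K<\log^*N$. Then $n_1^3<N$ and $K\gtrsim\log^*N$.

In both cases, \eqref{width} and \eqref{bounded} complete the proof. \qed

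\subsection{Proof of Theorem~\ref{th:besov}}\label{sec:pbesov}

We apply Theorem~\ref{th:explicit} to the observed levels, with $\alpha=1$, $q=p/2$, $N_j=|\Lambda_j|$ and $x_{m_j}=(q+2)d\log(eN_j/d)$ for $d=|m_j|\ge1$. There are at most $(eN_j/d)^d$ sets of size $d$, and $d\log(eN_j/d)$ increases on $[1,N_j]$. Hence
\[
\sum_{m_j\ne\emptyset}e^{-x_{m_j}}\le N_j(eN_j)^{-q-1}\le N_j^{-q},
\]
and the remainder is at most $C\e^p\sum_j2^{-j}\lesssim\e^p$. Since $x_{m_j}\ge d$, we have $\p_j(m_j)\lesssim d\log^{p/2}(eN_j/d)$. So the penalty \eqref{penB} is allowed when $\kappa$ is large enough.

From now on constants depend on $p$, $r$ and $s$. We have shown that
\begin{equation}\label{levels}
\E\|\tilde\theta-\theta\|_p^p\lesssim\e^p+\sum_{j\le J}\Delta_j+\sum_{j>J}\|\theta_{\Lambda_j}\|_p^p,
\end{equation}
where
\[
\Delta_j=\min_{m\subset\Lambda_j}\big\{\|\theta_{\Lambda_j\setminus m}\|_p^p+\e^p\omega_jN_j\psi(|m|/N_j)\big\}.
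\]
Let $s'=s-(1/r-1/p)_+>0$. Comparing the $\ell_p$- and $\ell_r$-norms on $\Lambda_j$ gives
\begin{equation}\label{kill}
\Delta_j\le\|\theta_{\Lambda_j}\|_p^p\lesssim R^p2^{-jps'}.
\end{equation}
So the last sum in \eqref{levels} is $\lesssim R^p(\e/R)^{2ps'}$. This is bounded by the announced rate. Indeed, $s>1/r$ implies $s'\ge s/(2s+1)$ when $r\ge p/(2s+1)$, and it implies $2s+1-2/r>1$ in the remaining case.

Define the real number $j_1\ge0$ by $2^{j_1(s+1/2)}=R/\e$, and put
\[
v_1=\e^p2^{j_1p/2}=R^p2^{-j_1ps}=R^{\frac p{2s+1}}\e^{\frac{2ps}{2s+1}}.
\]
Taking $m=\Lambda_j$ gives $\e^p+\sum_{j\le j_1}\Delta_j\lesssim v_1$.

\paragraph{Homogeneous case.} If $r\ge p$, then $s'=s$ and \eqref{kill} gives $\sum_{j>j_1}\Delta_j\lesssim v_1$.

\paragraph{Intermediate case.} Let $r<p$ and $j>j_1$, and put $\eta_j=2^{-(j-j_1)r(s+1/2)}<1$. The Besov condition reads $\sum_{\la\in\Lambda_j}|\theta_\la/\e|^r\le2^j\eta_j$. Take $t^2=\log(e/\eta_j)$ and $m=\{\la\in\Lambda_j:|\theta_\la|>\e t\}$. Then
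\[
|m|\le2^j\eta_jt^{-r},\qquad\sum_{\la\in\Lambda_j\setminus m}|\theta_\la|^p\le\e^p2^j\eta_jt^{p-r}.
\]
By \eqref{psi}, $\psi(|m|/2^j)\lesssim\psi(\eta_jt^{-r})\lesssim\eta_jt^{p-r}$. With $\delta=r(s+1/2)-p/2$, we obtain
\begin{equation}\label{mid}
\Delta_j\lesssim\e^p2^{jp/2}\eta_jt^{p-r}\lesssim v_1\,2^{-(j-j_1)\delta}(1+j-j_1)^{\frac{p-r}2}.
\end{equation}
If $r>p/(2s+1)$, then $\delta>0$ and the sum of these terms is $\lesssim v_1$.

\paragraph{Sparse and frontier cases.} Now $\delta\le0$. Define $j_0$ by $2^{j_0(s+1/2-1/r)}=R/(\e\sqrt L)$. Since $0<s+1/2-1/r<s+1/2$, we have $j_1-C\le j_0\le CL$. A direct computation gives
\[
v_0:=v_1\,2^{-(j_0-j_1)\delta}L^{\frac{p-r}2}=R^p2^{-j_0ps'}=R^{\frac{p-2}{2s+1-2/r}}(\e^2L)^{\frac{ps'}{2s+1-2/r}},
\]
and $v_1\lesssim v_0$. We use \eqref{mid} for $j_1<j\le j_0$ and \eqref{kill} for $j>j_0$. If $\delta<0$, both sums are geometric and the total is $\lesssim v_0$. If $\delta=0$, the first sum has at most $CL$ terms, each $\lesssim v_0$. The total is then $\lesssim Lv_0=v_1L^{1+(p-r)/2}$, and $(p-r)/2=ps/(2s+1)$. \qed

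%%%%%%%%%%%%%%%%%%
\end{document}
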